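# The Computational Sample Complexity of Nonlinear Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system that uses features should need a number of ratings governed by the feature dimension $d$, and not by the number $n$ of users and items. This is known for linear inductive matrix completion, and Zhong, Song, Jain and Dhillon obtained such guarantees for one-layer neural networks with Gaussian features. We determine what happens for arbitrary feature distributions, noisy ratings and deeper networks. For constant rank, conditioning and accuracy, $\widetilde O(d)$ ratings are still statistically sufficient, but efficient algorithms need more. We give a polynomial-time algorithm that learns one-layer models from $\widetilde O(\sqrt{nd})$ ratings. A second one learns models of any depth, with invertible upper layers, from $O(n)$ ratings. Under the sparse learning parity with noise assumption, the exponents in both bounds are optimal for ReLU, sigmoid and tanh. Between the two bounds lies an infinite hierarchy of tight thresholds $n^{1-1/m}d^{1/m}$. Thus a fixed number of ratings can become computationally useless merely because it is spread over a larger population.

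## 1 Introduction

Matrix completion predicts ratings from a low-rank assumption alone. It needs several ratings from each user, and it says nothing about new users. Inductive matrix completion (IMC) [JD13, XJZ13] addresses both problems by making the embedding of a user or item a linear function of its $d$ features. The number of ratings required then scales with $d$ instead of the population size $n$.

Practical systems replace the linear maps by neural networks, called *towers*:
$$A(x,y)=\langle f(x),g(y)\rangle. \tag{1}$$
Zhong, Song, Jain and Dhillon [ZSJD18] named this model nonlinear inductive matrix completion (NIMC) and analyzed it for one-layer towers and Gaussian features. They proved local strong convexity from $\widetilde O(d)$ ratings, and polynomial-time recovery for the sigmoid. Their bounds on the number of ratings do not grow with $n$, and their experiments show the same behavior. They note that their initialization relies heavily on Gaussianity, they propose deeper towers as the next step, and they stress that real systems have very few ratings per user.

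This raises the question of whether independence from $n$ survives for general features and deep towers. We show that it survives statistically and fails computationally, and we find the exact exponents. Up to lower-order factors, efficient algorithms need
$$d\ \text{ ratings for linear towers},\qquad \sqrt{nd}\ \text{ for one layer},\qquad n\ \text{ for deep towers}.$$

The cause is the sampling model of NIMC, in which users and items recur. Recurrence is statistically unnecessary, but efficient algorithms depend on it. For one-layer towers they need about $d$ users with two ratings each, and this takes $\sqrt{nd}$ random ratings. If inverting the upper layers takes a polynomial of degree $m$, they need about $d$ users with $m$ ratings each.

To our knowledge, these are the first distribution-free polynomial-time guarantees for NIMC whose exponents do not depend on the accuracy or the weight norms. They also appear to be the first computational lower bounds for this sampling model.

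### 1.1 Related work

*Collaborative filtering.* Linear IMC is well understood; see [ZN22], and [YM26] for noisy ratings. The closest work on the nonlinear model is [ZSJD18]. Products of two entries of a row have been used to estimate a singular subspace of a long matrix [MS18, CLV23], and a similar idea appears in meta-learning [KSS+20]. We borrow this estimator. In those settings the rows have no features, whereas here a row is a function of its features and single entries already identify the model. We also use max-norm completion [SS05] and the margin-rescaled hinge loss [TGK03].

*Neural networks.* Polynomial-time algorithms are known for multi-output two-layer networks under symmetric or Gaussian inputs [GKLW19, BJW19], and for positive sums of ReLUs under Gaussian inputs [Zhe26, DDWZ26]. We use the classical fact that a single neuron is determined by its first moments, or Chow parameters [Cho61], and can be recovered from them through a convex loss [AHW95, DGK+20].

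*Computational hardness.* Our assumption goes back to [Ale03, ABW10]; see [BBTV24] for an overview. Encoding a random constraint as a sparse feature vector follows [DLS13, DV21]. The additional difficulty here is that a full-rank rating function exposes every individual neuron, and individual neurons are easy to learn. In our one-layer instance each tower masks the easy part of the other, in the spirit of circular-secure encryption [ACPS09].

**Notations.** We write $n_{\min}=\min(n_1,n_2)$ and $n_{\max}=\max(n_1,n_2)$. The symbol $\mathrm{poly}(\cdot)$ denotes a sufficiently large absolute polynomial, and $\widetilde O$ hides logarithms.

**Roadmap.** Section 2 defines the model and Section 3 states the results. Appendix C sketches the arguments, and Appendices D–F give complete proofs.

## 2 Problem Formulation

We use the sampling model of [ZSJD18], with noise allowed. Users $x_1,\dots,x_{n_1}\sim\mathcal X$ and items $y_1,\dots,y_{n_2}\sim\mathcal Y$ are independent vectors in $\mathbb R^d$. The list $\Omega$ consists of independent uniform draws from $[n_1]\times[n_2]$, and each draw $(i,j)$ comes with a rating $a$. Given the features and $\Omega$, the ratings are independent, the law of $a$ depends only on $(x_i,y_j)$, and
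$$\mathbb E[a\mid x_i,y_j]=A(x_i,y_j),$$
where $A$ is given by (1) with $f,g:\mathbb R^d\to\mathbb R^k$ and $\max(k,2)\le d$.

The learner sees all features, $\Omega$ and the ratings. It returns a predictor $\widehat A$, which is tested on a new user and a new item:
$$\mathrm{err}(\widehat A)=\mathbb E_{x\sim\mathcal X,\,y\sim\mathcal Y}\big(\widehat A(x,y)-A(x,y)\big)^2 .$$
Running time includes the time to evaluate $\widehat A$.

An *activation* is a nondecreasing 1-Lipschitz function $\phi$, applied coordinatewise. A *tower* is a map $f(x)=F(\phi(U^\top x))$ with $U\in\mathbb R^{d\times r}$ and $F:\mathbb R^r\to\mathbb R^k$.

**Definition 2.1.** Let $\kappa\ge2$. The tower $f$ is *$\kappa$-regular* under $\mathcal X$ if the following hold.

* (R1) $\mathbb E[xx^\top]\preceq I$ and $\|U\|_F\le\kappa$.
* (R2) $\|f(x)\|\le\kappa$ on the support of $\mathcal X$, and $\Sigma_f:=\mathbb E[f(x)f(x)^\top]\succeq\kappa^{-2}I$.
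* (R3) $\kappa^{-1}\|h-h'\|\le\|F(h)-F(h')\|\le\kappa\|h-h'\|$ whenever $h=\phi(U^\top x)$ and $h'=\phi(U^\top x')$ with $x,x'$ in the support.

An instance is $\kappa$-regular if both towers are, and $|a|\le\kappa^2$. A tower has *one layer* if $r=k$ and $F$ is the identity. It is *linear* if $\phi$ is also the identity.

Condition (R1) only fixes the scale, so the features may be discrete, correlated or heavy-tailed. Condition (R2) says that the embedding is bounded and uses all $k$ dimensions.

Condition (R3) is vacuous for one layer. For a suitable $\kappa$, it holds for any stack of upper layers with injective weight matrices and leaky ReLU activations, or sigmoid or tanh activations on bounded inputs. Depth enters only through $\kappa$. Without the lower bound in (R3), already $k=1$ would contain distribution-free learning of two-layer ReLU networks, which is cryptographically hard [DV21].

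The sigmoid and tanh instances of [ZSJD18] are regular with $\kappa$ independent of $d$. For ReLU, Gaussian features must be truncated to meet (R2). The learner knows $\phi,k,\kappa$ and the target error $\epsilon\in(0,1/2)$.

**Theorem 2.2 (Informal).** *Treat $k,\kappa,\epsilon$ as constants. Let $n_1=n_2=n$ be at least a large multiple of $d\log d$ and at most polynomial in $d$. With unlimited computation, $O(d\log d)$ ratings suffice at every depth. For polynomial-time algorithms the following hold, for every $\delta>0$.*

| Towers | Sufficient, up to constants | Insufficient under sparse LPN |
|---|---|---|
| linear | $d\log d$ | — |
| one layer | $\sqrt{nd\log d}$ | $d^{-\delta}\sqrt{nd}$ |
| decoding degree $m\ge2$ (Section 3.3) | $n^{1-1/m}(d\log d)^{1/m}$ | $d^{-\delta}\,n^{1-1/m}d^{1/m}$ |
| any depth | $n$ | $n^{1-\delta}$ |

## 3 Main Results

### 3.1 Algorithms for One-layer and Deep Towers

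**Theorem 3.1 (One-layer towers).** *Consider a $\kappa$-regular instance with one-layer towers and any activation. If*
$$n_{\min}\ge \mathrm{poly}(\kappa/\epsilon)\,d\log d,\qquad |\Omega|\ge \mathrm{poly}(\kappa/\epsilon)\sqrt{n_{\min}\,d\log d},$$
*then an algorithm achieves $\mathrm{err}(\widehat A)\le\epsilon$ with probability at least $0.9$. Its running time is $(\kappa/\epsilon)^{O(k^2)}$ times a polynomial in the input size.*

**Remark.** When $n_{\min}=\widetilde O(d)$, this gives the near-linear number of ratings of [ZSJD18], with no Gaussian assumption and no warm start. The guarantee concerns prediction, because the weights need not be identifiable under a general distribution.

**Theorem 3.2 (Towers of any depth).** *Consider any $\kappa$-regular instance. If*
$$n_{\min}\ge \mathrm{poly}(\kappa/\epsilon)^{k}\,d\log d,\qquad |\Omega|\ge \mathrm{poly}(\kappa/\epsilon)\,n_{\max},$$
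*then a polynomial-time algorithm achieves $\mathrm{err}(\widehat A)\le\epsilon$ with probability at least $0.9$. It needs no knowledge of the activation or the architecture.*

Let $C_f=\mathbb E[xf(x)^\top]$ and $C_g=\mathbb E[yg(y)^\top]$ be the *Chow matrices* of the towers. The next result gives two cases in which the number of ratings does not depend on $n$.

**Proposition 3.3.** *Consider a $\kappa$-regular instance.*

1. *With unlimited computation, error $\epsilon$ is achievable with probability $0.9$ once $n_{\min},|\Omega|\ge\mathrm{poly}(\kappa/\epsilon)^k\,d\log d$.*
2. *If the towers have one layer and $\sigma_k(C_f)\ge\kappa^{-3}$, then Theorem 3.1 holds with $|\Omega|\ge\mathrm{poly}(\kappa/\epsilon)\,d\log d$.*

**Remark.** Part 2 explains the earlier results. A linear tower has $\Sigma_f=U^\top C_f$, so it satisfies the hypothesis automatically. For Gaussian features, Stein's identity gives $C_f=U\,\mathrm{diag}(\mathbb E\phi'(u_l^\top x))$, which has full rank whenever $U$ does and $\phi$ is nonconstant.

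### 3.2 Matching Computational Lower Bounds

In sparse learning parity with noise (LPN), the secret $\xi\in\{\pm1\}^M$ is uniform. A sample is a pair $(I,b)$, where $I$ is a uniform $q$-subset of $[M]$ and $b\in\{\pm1\}$. In the *planted* case $\mathbb E[b\mid I,\xi]=\theta\xi_I$, where $\xi_I=\prod_{p\in I}\xi_p$. In the *null* case $b$ is an independent uniform sign.

**Assumption 3.4 (Sparse LPN).** *For every $c\ge1$ there are constants $q\ge3$ and $\theta\in(0,1)$ with the following property. No polynomial-size circuit family distinguishes $M^c$ planted samples from $M^c$ null samples with advantage $1/4$ for all large $M$.*

The usual conjecture is stronger: any $q>2c$ and any constant noise rate should work. It agrees with the known algorithms [BHLM26] and with sum-of-squares lower bounds [KMOW17].

**Theorem 3.5 (Optimality).** *Suppose Assumption 3.4 holds. Let $\phi$ be ReLU, sigmoid or tanh, and fix $s\ge1$ and $\delta\in(0,1)$. Let $n_1,n_2,|\Omega|$ be functions of $d$ with $d\le n_1,n_2\le d^s$. In each case below there are constants $k,\kappa,\epsilon$, depending only on $\phi,s,\delta$, such that no polynomial-time algorithm achieves error $\epsilon$ with probability $2/3$ on all $\kappa$-regular instances of that type for all large $d$.*

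1. *Both towers have one layer, and $|\Omega|\le d^{-\delta}\sqrt{n_{\min}\,d}$.*
2. *One tower has one layer, the other has the two-layer form $\phi(W^\top\phi(U^\top x))$, and $|\Omega|\le n_{\max}^{1-\delta}$.*

**Remark.** The lower bounds apply to arbitrary predictors. The hard feature distributions are known to the learner and satisfy $\mathbb E[xx^\top]=I$ and $\|x\|^2=d$. Part 2 says that with a second layer, features no longer improve on the exponent of featureless matrix completion, although they still allow prediction for new users.

The hard instances have noisy ratings, and their constants depend on $s$ and $\delta$. So the theorem rules out better exponents for algorithms that handle all constant $k,\kappa,\epsilon$. It does not claim hardness for each fixed rank, or for noiseless ratings.

### 3.3 A Hierarchy between One Layer and Arbitrary Depth

We say that a $\kappa$-regular instance has *decoding degree $m$* if the item tower has one layer and the user tower satisfies the following. Its first layer $h(x)=\phi(U^\top x)$ has width $r\le k$, and on the support
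$$\|h(x)\|\le\kappa,\qquad h(x)=\Gamma(f(x)),$$
for an unknown polynomial map $\Gamma$ of degree at most $m$ with coefficients in $[-\kappa,\kappa]$.

**Theorem 3.6 (Hierarchy).** *Fix $m\ge2$, let $n_1=n_2=n$, and consider instances of decoding degree $m$.*

1. *For fixed $\kappa,\epsilon$ there is a constant $C$ such that error $\epsilon$ is achievable in polynomial time with probability $0.9$, provided $n\ge Cd\log d$ and $|\Omega|\ge Cn^{1-1/m}(d\log d)^{1/m}$.*
2. *Under the hypotheses of Theorem 3.5, its conclusion holds for this class when $|\Omega|\le d^{-\delta}n^{1-1/m}d^{1/m}$. The constants now also depend on $m$.*

## 4 Conclusion

With general features, the number of ratings needed to learn a neural recommendation model efficiently grows with the population. The exponent is set by how many ratings of the same user must be combined. Three questions remain open: whether the lower bounds hold for noiseless ratings, whether the running time can be polynomial in $k$, and whether gradient descent on the squared loss attains the $\sqrt{nd}$ threshold.

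# Appendix

## A Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a function of the features, $\|f\|_{L^2}^2=\mathbb E\|f\|^2$. We write $\mathrm{avg}$ for an empirical average.

We write $u\lesssim v$ if $u\le\kappa^Cv$ for an absolute constant $C$. Taking traces in (R2) gives $k\le\kappa^4$, so this notation also absorbs powers of $k$. By Cauchy–Schwarz, $\|C_f\|,\|C_g\|\le\kappa$.

In Appendices D and E, $\gamma$ is a small accuracy parameter. Each $\lesssim$ bound on a random quantity holds with probability at least $0.999$ given the earlier ones, by Markov's inequality. Each proof uses fewer than fifty such events.

For $S\subseteq[Q]$ and $\alpha\in\{\pm1\}^Q$, let $\chi_S(\alpha)=\prod_{l\in S}\alpha_l$. We identify sets with vectors over $\mathbb F_2$, and we multiply sign vectors coordinatewise.

## B Preliminaries

**Fact B.1** ([Tro15, Corollary 6.2.1]). *Let $Z_1,\dots,Z_N$ be i.i.d. $d\times d$ matrices with $\|Z_1\|\le b$ and $\|\mathbb EZ_1Z_1^\top\|,\|\mathbb EZ_1^\top Z_1\|\le v$. Then*
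$$\mathbb E\|\mathrm{avg}\,Z_t-\mathbb EZ_1\|\le\sqrt{2v\log(2d)/N}+2b\log(2d)/(3N).$$

**Fact B.2** (Symmetrization and Massart's lemma [SB14, Chapter 26]). *Suppose a class of $[0,b]$-valued functions has at most $G$ distinct restrictions to any $N$ points. For $N$ i.i.d. points, the expected largest difference between an empirical mean and the true mean is at most $2b\sqrt{2\log(2G)/N}$.*

For a vector $t$, let $\Phi(t)=\sum_l\int_0^{t_l}\phi$, and define
$$\Delta(t,t')=\Phi(t)-\Phi(t')-\langle\phi(t'),t-t'\rangle.$$

**Fact B.3.** $\ \frac12\|\phi(t)-\phi(t')\|^2\le\Delta(t,t')\le\|\phi(t)-\phi(t')\|\,\|t-t'\|$.

*Proof.* Take scalars $t>t'$ and put $b=\phi(t)-\phi(t')\in[0,t-t']$. Then $\Delta=\int_{t'}^t(\phi(\tau)-\phi(t'))\,d\tau$, and the integrand lies between $\max(0,b-(t-\tau))$ and $b$. Hence $b^2/2\le\Delta\le b(t-t')$. The case $t<t'$ is symmetric. Sum over coordinates and apply Cauchy–Schwarz. ∎

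An *$m$-star* consists of one user and its ratings of $m$ distinct items. Stars are *disjoint* if they share no user and no item. Disjoint stars selected from the index pairs alone are i.i.d., since $\Omega$ is independent of the features.

**Lemma B.4.** *For each $m\ge1$ there is a constant $C$ with the following property. If $N\ge C$, $\ n_2\ge n_1\ge CN$ and $|\Omega|\ge CN^{1/m}n_1^{1-1/m}$, then with probability $0.999$ a greedy scan of $\Omega$ finds $N$ disjoint $m$-stars.*

*Proof.* Let $T=\lceil8N^{1/m}n_1^{1-1/m}\rceil$. For large $C$ we have $mT\le\min(|\Omega|,n_1/4)$. Split the first $mT$ draws into $m$ rounds of length $T$. A draw *succeeds* if its item has not appeared before, and its user succeeded in every earlier round but not yet in this one.

Put $N_j=n_1(T/8n_1)^j$, so that $N\le N_j\le N_{j-1}/2$ for $1\le j\le m$. Suppose at least $N_{j-1}$ users enter round $j$. Until $N_j$ of them have succeeded, each draw succeeds with conditional probability at least
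$$\frac34\cdot\frac{N_{j-1}}{2n_1}=\frac{3N_j}{T}.$$
By the Chernoff bound, the round has at least $N_j$ successes except with probability $e^{-2N/3}$. The users who succeed in all $m$ rounds give the stars. ∎

## C Proof Sketch

**One layer.** Single ratings estimate $C_fC_g^\top$, which can lose almost all information about both factors. Two ratings by one user estimate $C_g\Sigma_fC_g^\top$. No cancellation is possible here, because $\Sigma_f\succ0$. This determines $C_g$ up to $k^2$ numbers, which we enumerate. Each column of $C_g$ then determines a neuron through a convex problem.

**Any depth.** We complete the rating matrix and cluster its rows. The tangent planes of the convex function $\Phi$ show that the clusters are nearly separable by affine scores, whatever the upper layers are. A linear program therefore extends the clustering to new users.

**Lower bounds.** Each user and item carries a constant number of hidden bits, which are linear functions of its features. We design the towers so that a small group of ratings depends on these bits only through long parities. Such a group can be generated from LPN samples. Larger groups are rare, and the reduction generates them from a small part of the secret that it chooses itself.

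## D Learning One-layer Towers

We clip the values of $\phi$ to $[-\kappa,\kappa]$. The result is still an activation, and the layers to be learned are unchanged on the support.

### D.1 Recovering a neuron from its Chow vector

**Lemma D.1.** *Let $\mathbb E[xx^\top]\preceq I$, $\|u\|\le\kappa$ and $c=\mathbb E[\phi(u^\top x)x]$. Given $\widehat c$ with $\|\widehat c-c\|\le\zeta\le1$ and $N$ fresh samples of $x$, one can compute in polynomial time a vector $\widehat u$ with*
$$\mathbb E\big(\phi(\widehat u^\top x)-\phi(u^\top x)\big)^2\le4\kappa\zeta+6\kappa^2\sqrt{d/N}.$$
*The expectation includes the samples.*

*Proof.* The function $\mathcal L(u')=\mathbb E\Phi(u'^\top x)-\langle\widehat c,u'\rangle$ is convex. Its stochastic gradient $\phi(u'^\top x)x-\widehat c$ has second moment at most $G^2$, where $G=3\kappa\sqrt d$. Run projected stochastic gradient descent on the ball of radius $\kappa$, starting at $0$, with step $\eta=\kappa/(G\sqrt N)$. The iterates satisfy
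$$\mathbb E\|u_{t+1}-u\|^2\le\mathbb E\|u_t-u\|^2-2\eta\,\mathbb E[\mathcal L(u_t)-\mathcal L(u)]+\eta^2G^2 .$$
Summing over $t$ shows that their average $\widehat u$ has $\mathbb E\mathcal L(\widehat u)-\mathcal L(u)\le\kappa G/\sqrt N$. Moreover,
$$\mathcal L(\widehat u)-\mathcal L(u)=\mathbb E_x\Delta(\widehat u^\top x,u^\top x)+\langle c-\widehat c,\widehat u-u\rangle .$$
The last term is at least $-2\kappa\zeta$. Fact B.3 completes the proof. ∎

We write $\mathrm{Inv}(\widehat C)$ for the one-layer tower obtained by running this procedure on each column of $\widehat C$.

### D.2 Proof of Theorem 3.1

By symmetry, assume $n_1\le n_2$. Let $N=\lceil\gamma^{-3}d\log(2d)\rceil$. Lemma B.4 provides five independent batches of $N$ two-stars $(x;y,a;y',a')$. Let $\mathcal G$ be the set of $k\times k$ matrices with entries in $\gamma\mathbb Z\cap[-\kappa^2,\kappa^2]$.

**Step 1: the span of $C_g$.** Put $\widetilde y=y\,\mathbf 1[\|y\|\le\sqrt d/\gamma]$. On the first batch, compute
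$$Z=\mathrm{avg}\ aa'\,\widetilde y\,\widetilde y'^{\top},$$
and let $P\in\mathbb R^{d\times k}$ hold its top $k$ left singular vectors.

Since $\mathbb E[aa'\mid y,y']=g(y)^\top\Sigma_fg(y')$, we have $\mathbb EZ=\widetilde C\Sigma_f\widetilde C^\top$ with $\widetilde C=\mathbb E[\widetilde yg(y)^\top]$. Truncation occurs with probability at most $\gamma^2$, so Cauchy–Schwarz gives $\|\widetilde C-C_g\|\le\kappa\gamma$. Fact B.1 applies with $b=\kappa^4d/\gamma^2$ and $v=\kappa^8d$. Hence
$$\rho:=\|Z-C_g\Sigma_fC_g^\top\|\lesssim\gamma .$$
Let $P_\perp=I-PP^\top$. The matrix $C_g\Sigma_fC_g^\top$ has rank at most $k$, so $\|P_\perp Z\|\le\rho$. Therefore
$$\kappa^{-2}\|P_\perp C_g\|^2\le\|P_\perp C_g\Sigma_fC_g^\top P_\perp\|\le2\rho\lesssim\gamma. \tag{2}$$

**Step 2: the item tower.** For each $R\in\mathcal G$, compute $g_R=\mathrm{Inv}(PR)$ using items from the second batch. Let $R_*$ be the grid point nearest to $P^\top C_g$. By (2), $\|PR_*-C_g\|\lesssim\gamma^{1/2}$. Lemma D.1 gives
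$$\|g_{R_*}-g\|_{L^2}\lesssim\gamma^{1/4}. \tag{3}$$

**Step 3: the user tower.** On the third batch, compute $B_R=\mathrm{avg}\ a\,x\,g_R(y)^\top$. For each $R'\in\mathcal G$, compute $f_{R,R'}=\mathrm{Inv}(B_RR')$ using users from the fourth batch.

The mean of $B_{R_*}$ is $C_f\,\mathbb E[g\,g_{R_*}^\top]$, and its expected squared Frobenius deviation is at most $k\kappa^6d/N$. With (3), this gives $\|B_{R_*}-C_f\Sigma_g\|\lesssim\gamma^{1/4}$. Let $R'_*$ be the grid point nearest to $\Sigma_g^{-1}$. Then $\|B_{R_*}R'_*-C_f\|\lesssim\gamma^{1/4}$, and Lemma D.1 gives
$$\|f_{R_*,R'_*}-f\|_{L^2}\lesssim\gamma^{1/8}. \tag{4}$$

**Step 4: selection.** Return the candidate $\langle f_{R,R'}(x),g_R(y)\rangle$ with the least squared loss on the triples $(x,y,a)$ of the fifth batch.

All candidates are bounded by $k\kappa^2$. By (3) and (4), one of them has error $\lesssim\gamma^{1/4}$. By Fact B.2, all $|\mathcal G|^2$ empirical losses are within $\lesssim\gamma$ of their means. The mean loss of a candidate is its error plus a constant that is the same for all candidates. So the output has error $\lesssim\gamma^{1/4}$.

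Take $\gamma=1/\mathrm{poly}(\kappa/\epsilon)$. The running time follows from $|\mathcal G|=(\kappa/\epsilon)^{O(k^2)}$. ∎

**Proof of Proposition 3.3(2).** Only Step 1 used two ratings by one user. Take disjoint single ratings instead, using Lemma B.4 with $m=1$, which is symmetric in users and items. Set $Z=\mathrm{avg}\ a\,\widetilde y\,\widetilde x^\top$. The same estimates give $\|Z-C_gC_f^\top\|\lesssim\gamma$, and hence $\|P_\perp C_gC_f^\top\|\lesssim\gamma$. Since $\sigma_k(C_f)\ge\kappa^{-3}$, we get $\|P_\perp C_g\|\lesssim\gamma$. Steps 2–4 are unchanged. ∎

### D.3 Proof of Theorem 3.6(1)

Here $m,\kappa,\epsilon$ are constants, and $o(1)$ denotes a bound that tends to zero with $\gamma$, uniformly over instances. Lemma B.4 gives five batches of $N=C_\gamma\, d\log d$ disjoint $m$-stars, where $C_\gamma$ is a large constant.

Steps 1 and 2 use no property of the user tower except (R2), so (3) still holds. Enumerate $R,R'\in\mathcal G$, the width $r$, and the polynomial maps $\widehat\Gamma$ of degree at most $m$ with coefficients in $\gamma\mathbb Z\cap[-\kappa,\kappa]$. Consider the choice $R_*,R'_*$ and the $\widehat\Gamma$ nearest to $\Gamma$.

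For a star $(x;y_1,a_1;\dots;y_m,a_m)$ of the third batch, put $v_j=a_jR'_*\,g_{R_*}(y_j)$. Given $x$, these vectors are bounded and independent. Their common mean is
$$R'_*\,\mathbb E[g_{R_*}g^\top]f(x)=f(x)+o(1).$$
In $\widehat\Gamma(z)$, replace each monomial $z_{l_1}\cdots z_{l_j}$ by $(v_1)_{l_1}\cdots(v_j)_{l_j}$. This gives a bounded vector $\widetilde h$ with $\mathbb E[\widetilde h\mid x]=h(x)+o(1)$.

As in Step 3, $\mathrm{avg}\ x\widetilde h^\top$ is within $o(1)$ of $\mathbb E[xh(x)^\top]$. Applying $\mathrm{Inv}$ with the fourth batch gives $\widehat h$ with $\|\widehat h-h\|_{L^2}=o(1)$.

By Lipschitz extension and clipping, we may take each coordinate of $F$ to be a $\kappa$-Lipschitz function from $[-\kappa,\kappa]^r$ to $[-\kappa,\kappa]$. Such maps have a $\gamma$-net in the supremum norm whose size does not depend on $d$. Enumerate this net as well. One element $\widehat F$ satisfies $\|\widehat F\circ\widehat h-f\|_{L^2}=o(1)$.

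We now have a constant number of bounded candidates, one of which has error $o(1)$. Step 4 selects a candidate of error at most $\epsilon$ once $\gamma$ is small and $C_\gamma$ is large. ∎

## E Learning Towers of Any Depth

We prove Theorem 3.2. Take $\gamma=1/\mathrm{poly}(\kappa/\epsilon)$, so that $|\Omega|\ge\gamma^{-4}n_{\max}$.

### E.1 Clustering the existing users

Let $\mathcal K$ be the set of $n_1\times n_2$ matrices of the form $X_{ij}=\langle p_i,p'_j\rangle$, for vectors of any dimension and norm at most $\kappa$. It contains $A^*=(A(x_i,y_j))_{ij}$. By semidefinite programming, find $\widehat X\in\mathcal K$ that minimizes the average squared loss on $\Omega$ up to $\gamma^2$.

Given the features, the observations are i.i.d. By Grothendieck's inequality, $\mathcal K$ lies in $2\kappa^2$ times the convex hull of the rank-one sign matrices. There are at most $2^{n_1+n_2}$ of these. So by Massart's lemma, $\mathcal K$ has Rademacher complexity $O(\kappa^2\sqrt{n_{\max}/|\Omega|})$ [SS05]. The loss is $4\kappa^2$-Lipschitz, so symmetrization and contraction give
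$$\frac1{n_1n_2}\|\widehat X-A^*\|_F^2\lesssim\gamma^2 .$$
Let $X$ be the best rank-$k$ approximation of $\widehat X$. Since $A^*$ has rank at most $k$, we have $\|X-A^*\|_F\le2\|\widehat X-A^*\|_F$.

Let $G\in\mathbb R^{n_2\times k}$ have rows $g(y_j)^\top/\sqrt{n_2}$. Then $\mathbb E\|G^\top G-\Sigma_g\|_F^2\le\kappa^4/n_2$. So with probability $0.999$,
$$\tfrac12\kappa^{-2}I\preceq G^\top G\preceq\kappa^2I.$$
Put $t_i=U^\top x_i$, $h_i=\phi(t_i)$ and $z_i=Gf(x_i)$. The vector $z_i$ is row $i$ of $A^*/\sqrt{n_2}$, and $\|z_i\|\le\kappa^2$. By (R3),
$$\|h_i-h_{i'}\|\lesssim\|z_i-z_{i'}\|\le\kappa^2\|h_i-h_{i'}\|. \tag{5}$$

Take a $\gamma$-net of the ball of radius $\kappa^2$ in the row space of $X$. Its size is at most a fixed number $K=(\kappa/\gamma)^{O(k)}$. Project row $i$ of $X/\sqrt{n_2}$ onto this ball and round it to a net point $c_i$, the *label* of user $i$. Discard unused net points. With $e_i=\|c_i-z_i\|$, we obtain
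$$\mathrm{avg}\ e_i^2\lesssim\gamma^2,\qquad \mathrm{avg}\,\|t_i\|^2\lesssim1, \tag{6}$$
where the second bound comes from (R1).

### E.2 Extending the clustering to new users

Solve the following linear program over affine functions $\lambda_c:\mathbb R^d\to\mathbb R$, one for each label:
$$\min_\lambda\ \mathrm{avg}_i\ \max_c\big[\|c-c_i\|^2+\lambda_c(x_i)-\lambda_{c_i}(x_i)\big]. \tag{7}$$

**Lemma E.1.** *Under (5) and (6), the value of (7) is $\lesssim\gamma$.*

*Proof.* For each label $c$, let $o(c)$ be a user with that label who minimizes $e_i^2/\gamma^2+\|t_i\|^2$. By this choice and (6),
$$\mathrm{avg}_i\ e_{o(c_i)}^2\lesssim\gamma^2,\qquad\mathrm{avg}_i\,\|t_{o(c_i)}\|^2\lesssim1. \tag{8}$$
With $\Lambda=6\kappa^4$, define
$$\lambda_c(x)=\Lambda\big[\Phi(U^\top x)-\Delta(U^\top x,t_{o(c)})\big]-3e_{o(c)}^2 .$$
The bracket is a tangent plane of $\Phi$, so $\lambda_c$ is affine. By the triangle inequality, (5) and Fact B.3,
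$$\|c-c_i\|^2\le3e_{o(c)}^2+3\|z_{o(c)}-z_i\|^2+3e_i^2\le3e_{o(c)}^2+\Lambda\Delta(t_i,t_{o(c)})+3e_i^2 .$$
Thus $\|c-c_i\|^2+\lambda_c(x_i)\le\Lambda\Phi(t_i)+3e_i^2$ for every $c$. Writing $o=o(c_i)$, the $i$-th term of (7) is therefore at most
$$3e_i^2+3e_o^2+\Lambda\Delta(t_i,t_o).$$
Users $i$ and $o$ have the same label, so $\|z_i-z_o\|\le e_i+e_o$. Fact B.3 and (5) then give $\Delta(t_i,t_o)\lesssim(e_i+e_o)(\|t_i\|+\|t_o\|)$. Average over $i$, and apply Cauchy–Schwarz with (6) and (8). ∎

Let $\psi(x)=\arg\max_c\lambda_c(x)$ for an optimal solution, with ties broken in a fixed order. Substituting $c=\psi(x_i)$ in (7) shows that $\mathrm{avg}\|\psi(x_i)-c_i\|^2\lesssim\gamma$. Hence $\mathrm{avg}\|\psi(x_i)-z_i\|^2\lesssim\gamma$.

For the analysis only, define $\bar f_c$ by projecting $G^\dagger c$ onto the ball of radius $\kappa$ in $\mathbb R^k$ and rounding to a fixed $\gamma$-net of that ball. Since $G^\dagger z_i=f(x_i)$,
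$$\mathrm{avg}\,\|\bar f_{\psi(x_i)}-f(x_i)\|^2\lesssim\gamma .$$

Number the labels by elements of $[K]$. Let $\Psi$ be the class of all maps $\mathbb R^d\to[K]$ given by the largest of $K$ affine scores. Such a map is determined by at most $K^2$ halfspaces. By Sauer's lemma, $\Psi$ has at most $(N+1)^{(d+1)K^2}$ restrictions to $N$ points. There are $(\kappa/\gamma)^{O(kK)}$ choices of $(\bar f_c)_c$.

So Fact B.2 gives a uniform deviation $\lesssim\gamma$ for every sample size at least $N_*=(\kappa/\gamma)^{O(k)}d\log d$. As $n_1\ge N_*$,
$$\mathbb E_x\|\bar f_{\psi(x)}-f(x)\|^2\lesssim\gamma. \tag{9}$$
The same procedure on the columns gives $\psi'\in\Psi$ and vectors $\bar g_{c'}$ that satisfy (9) for the items.

### E.3 The predictor

Let $\mathcal H$ be the class of predictors $(x,y)\mapsto T(\psi_1(x),\psi_2(y))$, where $\psi_1,\psi_2\in\Psi$ and $T$ is a $K\times K$ table with entries in $\gamma\mathbb Z\cap[-\kappa^2,\kappa^2]$. By (9), the maps $\psi,\psi'$ and the rounded table $\langle\bar f_c,\bar g_{c'}\rangle$ give a member of $\mathcal H$ with error $\lesssim\gamma$.

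Extract $N_*$ disjoint single ratings by Lemma B.4. Keep $\psi,\psi'$ fixed, and choose each entry of $T$ to minimize the squared loss on these ratings.

The counting above, with a large enough constant in the exponent of $N_*$, gives a deviation $\lesssim\gamma$ uniformly over all of $\mathcal H$. So the dependence of $\psi,\psi'$ on these ratings is harmless. The output has error $\lesssim\gamma$, which is at most $\epsilon$ by the choice of $\gamma$. Since $K\le n_{\min}$, every step takes polynomial time. ∎

**Proof of Proposition 3.3(1).** The proof above, applied to a hypothetical large sample, shows that $\mathcal H$ contains a predictor of error $\lesssim\gamma$. Minimize the squared loss over all of $\mathcal H$ on $N_*$ disjoint ratings, and use the same uniform deviation bound. ∎

## F Lower Bounds

Fix $s$ and $\delta$. Take $q,\theta$ from Assumption 3.4 with $c=s+2$, and put
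$$w=q^2+2\lceil(s+1)/\delta\rceil .$$
Let $Q$ be a sufficiently large constant. Given the LPN dimension $M$, choose $D$ with $D-L=M-1$, where $L=\lceil D^{1-\delta}\rceil$. This is possible because $D-L$ tends to infinity in steps of at most one. Set $d=QD+1$. Asymptotic notation in this appendix refers to $M\to\infty$.

### F.1 The hard instances

Let $\xi\in\{\pm1\}^D$ be a secret. A *slot* is a uniform pair $(p,\sigma)\in[D]\times\{\pm1\}$. It has *position* $p$ and *hidden bit* $\sigma\xi_p$. From $Q$ independent slots, form the feature vector
$$x=\big(1,\ \sqrt D\,\sigma_1\mathbf e_{p_1},\ \dots,\ \sqrt D\,\sigma_Q\mathbf e_{p_Q}\big)\in\mathbb R^d, \tag{10}$$
where $\mathbf e_p$ is a standard basis vector of $\mathbb R^D$. Then $\mathbb E[xx^\top]=I$ and $\|x\|^2=d$. The vector $\alpha(x)$ of hidden bits is uniform on $\{\pm1\}^Q$. Each hidden bit is the inner product of one block of $x$ with the unit vector $\xi/\sqrt D$.

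**Lemma F.1.** *There are $\eta,\tau\in\mathbb R$ such that every Fourier coefficient $\widehat H(S)$ of $H(\alpha)=\phi(\tau+\eta\sum_l\alpha_l)$ is nonzero. Consequently the matrix $(H(b\alpha))_{b,\alpha\in\{\pm1\}^Q}$ is invertible.*

*Proof.* For ReLU, take $\eta=1$ and $\tau=1-Q$. Then $H$ is the indicator of the all-ones vector, and every coefficient equals $2^{-Q}$.

Sigmoid and tanh are analytic and are not polynomials. So some $\tau$ has $\phi^{(j)}(\tau)\ne0$ for all $0\le j\le Q$. Taylor expansion gives $\widehat H(S)=\eta^{|S|}\phi^{(|S|)}(\tau)+O(\eta^{|S|+1})$ as $\eta\to0$, which is nonzero for small $\eta>0$.

The eigenvalues of the matrix are $2^Q\widehat H(S)$. ∎

**Instance I (one layer).** There is an invertible $\Pi\in\mathbb F_2^{Q\times Q}$ with
$$|S|+|\Pi S|\ge w\quad\text{for all }S\neq\emptyset. \tag{11}$$
Indeed, if $\Pi$ is a uniform invertible matrix, then $\Pi S$ is a uniform nonempty set. So (11) fails with probability at most $(Q+1)^{2w}/(2^Q-1)<1$. Let $\pi$ be the bijection of $\{\pm1\}^Q$ defined by $\chi_S(\pi(b))=\chi_{\Pi S}(b)$ for all $S$.

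Both users and items have the distribution (10). Write $\alpha=\alpha(x)$ and $\beta=\alpha(y)$. Take $k=2^Q$ neurons, indexed by $b\in\{\pm1\}^Q$:
$$f_b(x)=H(\pi(b)\alpha),\qquad g_b(y)=H(b\beta).$$
These are one-layer towers whose weight vectors have squared norm $\tau^2+Q\eta^2$. By Lemma F.1, $\Sigma_f$ and $\Sigma_g$ are positive definite, and they do not depend on $D$ or $\xi$. Orthogonality of the characters in $b$ gives
$$A(x,y)=2^Q\sum_{S\subseteq[Q]}\widehat H(S)\,\widehat H(\Pi S)\,\chi_S(\alpha)\,\chi_{\Pi S}(\beta). \tag{12}$$
By (11), every nonconstant term involves at least $w$ hidden bits.

**Instance II (decoding degree $m\ge2$).** There are distinct sets $S_{l,j}\subseteq[Q]$, for $l\in[Q]$ and $j\in[m]$, such that over $\mathbb F_2$:

* (i) $S_{l,1}+\dots+S_{l,m}=\{l\}$ for every $l$;
* (ii) every sum of between $1$ and $m-1$ distinct members has size at least $w$.

To see this, choose the sets uniformly subject to (i), independently for each $l$. Every sum in (ii) is then uniform, and two given sets coincide with probability at most $2^{-Q}$. The total failure probability is at most $\big((mQ)^m(Q+1)^w+(mQ)^2\big)2^{-Q}<1$.

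Let $k=mQ$. Users have the distribution (10), and items are uniform in $\{\pm1\}^d$. The item tower $g$ applies $\phi$ to the first $k$ coordinates. The user tower is
$$f_{l,j}(x)=\phi\big(\chi_{S_{l,j}}(\alpha)\big)=\mu+\nu\,\chi_{S_{l,j}}(\alpha),$$
where $\mu=(\phi(1)+\phi(-1))/2$ and $\nu=(\phi(1)-\phi(-1))/2>0$. Both $\Sigma_f$ and $\Sigma_g$ equal $\mu^2\mathbf 1\mathbf 1^\top+\nu^2I$.

By (i), $\alpha_l=\prod_j(f_{l,j}-\mu)/\nu$. So $f$ is an injective function of $\alpha$, and with first layer $h=\phi(\alpha)=\mu\mathbf 1+\nu\alpha$ the instance has decoding degree $m$.

The same $f$ is also a two-layer network. Take $(H(b\alpha))_b$ as the first layer. Its $2^Q$ values are linearly independent by Lemma F.1, so some linear map $W^\top$ sends them to $(\chi_{S_{l,j}}(\alpha))_{l,j}$. In both representations, $F$ is injective on a finite set that does not depend on $D$ or $\xi$. So (R3) holds with a constant.

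**Ratings.** In both instances the ratings take the values $\pm\kappa^2$ with probabilities $\frac12(1\pm A/\kappa^2)$. The function $A$ does not depend on $\kappa$. Both instances are $\kappa$-regular for every sufficiently large constant $\kappa$.

### F.2 Generating ratings from LPN samples

**Lemma F.2.** *Suppose the last bit of the LPN secret is $1$, and fix $j\ge q^2$. From an expected $O(M)$ fresh samples one can produce a pair $(I,b)$ in which $I$ is a uniform $j$-subset of $[M-1]$. In the planted case $\mathbb E[b\mid I,\xi]=\theta^j\xi_I$. In the null case $b$ is an independent uniform sign.*

*Proof.* Write $j=j_1q+j_2(q-1)$ with integers $j_1,j_2\ge0$. Collect $j_1$ samples that avoid the index $M$, and $j_2$ samples that contain it. Delete $M$ from the latter. Start again if two of the sets overlap, which has probability $O(1/M)$.

Let $I$ be the union of the sets, which is uniform by symmetry. Let $b$ be the product of their labels and of an independent sign with mean $\theta^{j-j_1-j_2}$. ∎

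A *unit* consists of $\ell\le2Q$ independent slots, with hidden bits $\alpha\in\{\pm1\}^\ell$, together with an output $o$ from a finite set. The output has a known conditional law
$$\Pr[o\mid\text{slots}]=\sum_{S\subseteq[\ell]}P_S(o)\chi_S(\alpha).$$
We call the unit *opaque* if
$$P_S=0\ \text{ for }0<|S|<w,\qquad |P_S(o)|\le(\theta/2)^\ell P_\emptyset(o)\ \text{ for all }o\text{ and }S\ne\emptyset. \tag{13}$$

**Lemma F.3.** *Let $J\subseteq[D]$ have size $L$, and suppose the bits of $\xi$ on $J$ are known. Identify the other bits of $\xi$ with the first $M-1$ bits of an LPN secret whose last bit is $1$. From an expected $O(M)$ fresh planted samples, one can generate an opaque unit within total variation distance $O(D^{-s-1})$. On null samples, the same procedure generates uniform slots and an independent output with law $P_\emptyset$, within the same distance.*

*Proof.* Draw $\ell$ slots and a uniform set $S\subseteq[\ell]$. If $|S|<w$, return the slots and an output drawn from $P_\emptyset$.

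Otherwise, let $O$ be the set of positions outside $J$ that occur an odd number of times among the slots in $S$. Declare failure if $|O|<q^2$.

To bound the failure probability, expose the slots of $S$ one at a time. Call a slot *bad* if its position lies in $J$ or repeats an earlier position. Each slot is bad with conditional probability $O(D^{-\delta})$. Also $|O|$ is at least $|S|$ minus twice the number of bad slots. So failure requires more than $(s+1)/\delta$ bad slots, which has probability $O(D^{-s-1})$.

If there is no failure, obtain $(I,b')$ with $|I|=|O|$ from Lemma F.2. Choose a uniform permutation of $[D]\setminus J$ among those that map $O$ onto $I$, and apply it to the positions of all $\ell$ slots. Since $I$ is uniform, this permutation is uniform given the original slots and $S$.

For the permuted slots, $\chi_S(\alpha)$ equals $\xi_I$ times a known sign. Multiply $b'$ by that sign and by an independent sign with mean $\theta^{\ell-|O|}$. The result $b$ satisfies
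$$\mathbb E[b\mid\text{permuted slots},S]=\theta^\ell\chi_S(\alpha). \tag{14}$$
Return the permuted slots and an output drawn from $P_\emptyset+b\,(2/\theta)^\ell P_S$. This is a probability vector, by (13) and because $\sum_oP_S(o)=0$ for $S\ne\emptyset$.

Compare this with an ideal procedure which, on failure, applies a uniform permutation and draws $b$ according to (14). The two differ only on failure. In the ideal procedure the returned slots are uniform and independent of $S$. Given these slots, the output has law
$$P_\emptyset+2^{-\ell}\sum_{|S|\ge w}\theta^\ell\chi_S(\alpha)\,(2/\theta)^\ell P_S=\sum_SP_S\chi_S(\alpha),$$
as required. In the null case $b$ is an independent uniform sign, so the law is $P_\emptyset$. ∎

**Lemma F.4.** *For a sufficiently large constant $\kappa$, the following are opaque units.*

1. *In Instance I: one rating, together with the $2Q$ slots of its user and item.*
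2. *In Instance II: the $Q$ slots of one user, together with at most $m-1$ ratings of given items.*

*Proof.* Suppose the unit has $j$ ratings, with means $A_1,\dots,A_j$ viewed as functions of the hidden bits. Their signs $o\in\{\pm1\}^j$ have probability $2^{-j}\prod_e(1+o_eA_e/\kappa^2)$. This tends to $2^{-j}$ uniformly as $\kappa\to\infty$, which gives the second condition in (13).

For Instance I, the first condition follows from (11) and (12). For Instance II, each $A_e$ is a known linear combination of $1$ and the characters $\chi_{S_{l,j'}}$. A product of at most $m-1$ such characters is either constant or, by (ii), a character of degree at least $w$. ∎

### F.3 Proofs of Theorem 3.5 and Theorem 3.6(2)

We show that Instance I is hard when $|\Omega|\le d^{-\delta}\sqrt{n_{\min}d}$, and that Instance II is hard when
$$|\Omega|\le d^{1/m-\delta}\,n_1^{1-1/m}. \tag{15}$$

Let $\bar A(y)=\mathbb E_xA(x,y)$. This function does not depend on $\xi$; in Instance I it is constant by (12). Let $v=\mathbb E(A-\bar A)^2$, which is a positive constant, and put $\epsilon=\min(v/4,1/4)$.

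Suppose a polynomial-time learner achieves error $\epsilon$ with probability $2/3$ for every $\xi$. We build a distinguisher for sparse LPN. The sizes $n_1,n_2,|\Omega|$ are hard-wired into it. So are the constant probabilities above, to $O(\log M)$ bits, which changes its behavior by $o(1)$.

**Generating the instance.** Draw $\Omega$, and mark some users and items as *exposed*.

* In Instance I, expose the user and the item of each rating that shares a user or an item with another rating. The expected number of such ratings is at most $2|\Omega|^2/n_{\min}\le2d^{1-2\delta}$.
* In Instance II, expose each user with at least $m$ ratings. By (15), their expected number is at most $n_1(|\Omega|/n_1)^m\le d^{1-2\delta}$. Draw all item features directly.

Draw the slots of the exposed users and items. By Markov's inequality, they occupy at most $L$ positions with probability $1-o(1)$. Let $J$ be a set of exactly $L$ positions that contains them.

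Draw the bits of $\xi$ on $J$ uniformly, and identify the remaining bits with the LPN secret as in Lemma F.3. Then $\xi$ is uniform and independent of $\Omega$ and of the features drawn so far.

The hidden bits of all exposed users and items are now known, so their ratings can be drawn directly. Every other rating belongs to one of the opaque units of Lemma F.4, and these units have disjoint sets of slots. Generate them by Lemma F.3. Draw any remaining features directly.

**The test.** Run the learner, stopping it if it exceeds its time bound. Clip its predictor $\widehat A$ to $[-\kappa^2,\kappa^2]$, which cannot increase the error. Use Lemma F.3 to generate $D$ further single ratings $(x,y,a)$, each with a new user and a new item. Accept if
$$T=\mathrm{avg}\,\big(a-\bar A(y)\big)\widehat A(x,y)\ge v/4 .$$

There are $O(D^s)$ units in all. So the total simulation error is $o(1)$, and $M^{s+2}$ LPN samples suffice with probability $1-o(1)$. The distinguisher rejects if any step fails.

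In the null case, each test rating has mean $\bar A(y)$ given its features and $\widehat A$, up to the simulation error. So $T$ concentrates around $0$ by Hoeffding's inequality, and the test accepts with probability $o(1)$.

In the planted case, the last bit of the LPN secret is $1$ with probability $1/2$. On this event the learner's input is within $o(1)$ of a true instance. So $\mathrm{err}(\widehat A)\le\epsilon$ with probability at least $2/3-o(1)$. When this holds, $T$ concentrates around
$$\mathbb E\big[(A-\bar A)\widehat A\big]=v+\mathbb E\big[(A-\bar A)(\widehat A-A)\big]\ge v-\sqrt{v\epsilon}\ge v/2 .$$
The test therefore accepts with probability at least $1/3-o(1)$, which contradicts Assumption 3.4.

Instance I proves Theorem 3.5(1), and Instance II proves Theorem 3.6(2).

For Theorem 3.5(2), assume by symmetry that $n_1=n_{\max}$. Put $m=\lceil1/\delta\rceil\ge2$, and run the argument for Instance II with $1/m$ in place of $\delta$. Condition (15) becomes $|\Omega|\le n_1^{1-1/m}$, which follows from $|\Omega|\le n_{\max}^{1-\delta}$. The user tower has the required two-layer form by Appendix F.1. ∎
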